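# Near-Optimal Feature Extraction by ICA and Fisher's Discriminant for Classes with Independent Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised versions of independent component analysis (ICA) were designed to find the $M$ linear features that carry the most information about a class label. We prove that ICA combined with Fisher's linear discriminant comes close to this goal. Suppose that in both classes the input is the same invertible mixture of independent sources. The source densities may depend on the class, and are log-concave or, more generally, satisfy a uniform Cheeger inequality. For equal priors, the $O(M/\varepsilon)$ most discriminative components and Fisher's discriminant then retain at least a fraction $1-\varepsilon$ of the information in the best $M$ linear features, whatever the input dimension. This determines the optimum up to a constant factor and extends to several classes. It fails for heavy-tailed sources.

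Two stronger conclusions hold under further assumptions. If the classes differ by a shift and the sources have bounded Fisher information, the span of $O(M/\varepsilon^6)$ components and the discriminant contains $M$ features within an additive $\varepsilon$ of the optimum. If the sources are smooth and strongly log-concave with condition number $\kappa$, then $\lceil\kappa M\rceil$ components and one more linear feature dominate any $M$ linear features in Chernoff distance, with no error term. All results concern the true class distributions, not finite samples.

**Keywords**

Feature extraction, ICA, linear discriminant analysis, mutual information, entropy power inequality.

## I. Introduction

A classifier with many inputs is often preceded by a linear map that reduces them to a few features. The ideal map maximizes the mutual information between the features and the class label, or minimizes the Bayes error. Both problems are nonconvex, and their objectives involve multivariate densities. Practical methods therefore optimize something easier, and it is rarely known how much they lose.

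Fisher's linear discriminant analysis (LDA) loses nothing for two Gaussian classes with a common covariance. For Gaussian classes with different covariances, optimal projections are known for several divergences in special cases, such as equal means [2], [3]. Adding a mean direction to a set of eigenvectors is a classical device [2], which has been analyzed under Gaussian assumptions in [4]. Methods that maximize mutual information by gradient ascent [5], [6] apply to general classes, but they search only locally.

ICA offers another route. Kwak and Choi [1] appended the label to the input of an ICA network, with the aim of extracting the features of maximal information. They proved local stability of the resulting algorithm, ICA-FX. Components that are independent given the class were also studied in [7], [8]. These works leave open whether independent components can compete with arbitrary linear features. An arbitrary feature may combine all the sources, and so might accumulate weak evidence from very many of them.

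The closest mathematical results come from information theory. The inequality of Zamir and Feder [9] bounds the divergence of a projected product distribution from a Gaussian one. The work in [10]–[12] shows that the nonlinear part of a score function fades in a single sum of independent variables. Related bounds are known for linear sketches with Gaussian noise [13], and coordinate selection is optimal for certain sketching problems over the binary field [14]. We know of no earlier result that compares independent components with every real $M$-dimensional projection when both classes are non-Gaussian.

In this paper we make that comparison for sources that are independent within each class and satisfy a Cheeger inequality. The principle behind it is that $M$ linear features can accumulate differences of *means* from all the sources, but can collect only about $M$ sources' worth of any other difference. LDA captures the first kind of evidence, and the leading independent components capture the second.

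Section II reviews the model. Section III presents the feature extractor and the theorems. Section IV gives examples that show their limits, and Section V concludes. The proofs are in the Appendix.

## II. Review of ICA with Class Labels

Let $c\in\{-1,1\}$ be the label, with positive priors $\pi_-,\pi_+$. We assume that the input is

$$x=As\in\mathbb R^N, \tag{1}$$

where $A$ is invertible and the sources $s_1,\dots,s_N$ are independent given $c$. Their joint law is $P=\bigotimes p_i$ when $c=-1$ and $Q=\bigotimes q_i$ when $c=1$. The densities $p_i$ and $q_i$ may differ in location, scale and shape.

The model of [1] is the special case

$$x=Ae+bc, \tag{2}$$

where $e_1,\dots,e_N,c$ are independent. Here $s=e+A^{-1}bc$. ICA-FX connects the label to $M$ of its outputs. The separating stationary point studied in [1] therefore exists only if $A^{-1}b$ has at most $M$ nonzero entries, in which case $M$ sources contain all the information. We make no such sparsity assumption.

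*Definition 1:* A density $p$ with distribution function $F$ and finite variance $\sigma^2$ is *$K$-regular*, where $K\ge1$, if

$$\min\{F(t),1-F(t)\}\le K\sigma\,p(t)\quad\text{for almost every }t. \tag{3}$$

This is Cheeger's inequality on the line. Every log-concave density satisfies it with $K=\sqrt3$ [15, Prop. 4.1]. Examples are the uniform, Laplace and logistic densities, and both source models of [1] with the parameters plotted there. Every finite Gaussian mixture is $K$-regular for some $K$.

We write $D$ for Kullback–Leibler divergence, $d_{TV}$ for total variation distance and $d_W$ for quadratic Wasserstein distance. Logarithms are natural. The Bhattacharyya coefficient and the Hellinger distance are given by

$$\rho(P,Q)=\int\sqrt{dP\,dQ},\qquad h^2(P,Q)=1-\rho(P,Q).$$

The distance $h$ is a metric and does not increase when a map is applied to both laws. Its square is jointly convex. Since $\rho$ is multiplicative over products, $h^2$ is subadditive. Also $d_{TV}\le\sqrt2\,h$ and $D\ge2h^2$.

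For a statistic $y$, the symbols $\rho(y)$ and $h(y)$ refer to its two class-conditional laws, and $P_E(y)$ is its Bayes error. The image of $P$ under a matrix $W$ is written $WP$. Unless stated otherwise, $C$ denotes a constant that depends only on $K$ and may change from line to line.

## III. Feature Extraction Based on ICA and LDA

### A. Purpose

We want explicit features that compete with

$$I_M^*=\sup_{W\in\mathbb R^{M\times N}}I(Wx;c).$$

Two lemmas are needed. The first relates information to Bhattacharyya coefficients. It is stated for any finite number of classes, with subscripts indicating a pair of classes.

*Lemma 1:* For any statistics $y,y'$,

$$I(y';c\mid y)\le2\sum_{u<v}\sqrt{\pi_u\pi_v}\,\big[\rho_{uv}(y)-\rho_{uv}(y,y')\big]. \tag{4}$$

Moreover, $I(y;c)\ge2\pi_u\pi_v\,h_{uv}^2(y)$ for all $u\ne v$.

*Proof:* See Appendix I. ∎

The second lemma is the main tool.

*Lemma 2 (Projection inequality):* Let $P=\bigotimes p_i$ and $Q=\bigotimes q_i$ be product densities on $\mathbb R^n$ with finite second moments, and let $m$ be the difference of their mean vectors. Suppose that each $p_i$ and each $q_i$ is at least $a$ almost everywhere on some interval of length $a$. Suppose also that $h(p_i,q_i)\le d$ and $d_W(p_i,q_i)\le d$ for all $i$. Then every matrix $W$ of rank at most $M$ satisfies

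$$h^2(WP,WQ)\le144\,a^{-4}M\,(d^2+|m|^2). \tag{5}$$

*Proof:* See Appendix I. ∎

Before projection, the squared distance can be of order $\min\{1,nd^2\}$. When the means agree, projection replaces the number of sources $n$ by the number of features $M$.

### B. Algorithm

The features are obtained in three steps.

1. Unmix the input into sources $s=A^{-1}x$ that are independent within each class. In model (2), this is ordinary ICA after the class means have been subtracted.
2. Order the sources so that the distances $h_i=h(p_i,q_i)$ satisfy $h_1\ge\dots\ge h_N$.
3. Output

$$f_k=(s_1,\dots,s_k,\ell),\qquad \ell=\mu^T\Sigma^{-1}x. \tag{6}$$

Here $\mu=E(x\mid c=1)-E(x\mid c=-1)$, and $\Sigma$ is the average of the two class covariance matrices. We write $\Delta^2=\mu^T\Sigma^{-1}\mu$. If $k\ge N$, all sources are kept. If the representation (1) is not unique, any representation that satisfies the hypotheses below may be used. After unmixing, only univariate densities are needed.

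### C. Optimality of the extracted features

#### C.1 Mutual information and Bayes error

*Theorem 1:* In model (1), let all $p_i$ and $q_i$ be $K$-regular. For all $k,M\ge1$ and every $W\in\mathbb R^{M\times N}$,

$$I(Wx;c\mid f_k)\le\frac{C}{\sqrt{\pi_-\pi_+}}\,\frac Mk\,I(f_k;c) \tag{7}$$

and

$$P_E(f_k)\le P_E(Wx)+C\sqrt{M/k}. \tag{8}$$

In particular, for equal priors, $I(f_k;c)\ge(1-\varepsilon)I_M^*$ whenever $k\ge CM/\varepsilon$. For log-concave sources, $C$ is an absolute constant.

*Proof:* See Appendix II. ∎

Inequality (7) says that $M$ further linear features add little even when they are used together with $f_k$. Inequality (8) applies to every multilayer perceptron whose first hidden layer has $M$ units, whatever follows that layer.

#### C.2 Exactly $M$ features

In the model of [1], the additional features can be removed again.

*Theorem 2:* In model (2), let the densities of the $e_i$ be $K$-regular and absolutely continuous. Suppose that their Fisher informations, after scaling to unit variance, are at most $J$. For every $W\in\mathbb R^{M\times N}$ and $k\ge M$, there is a matrix $U$ with $M$ rows such that

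$$I(Uf_k;c)\ge I(Wx;c)-C(M/k)^{1/6},\qquad P_E(Uf_k)\le P_E(Wx)+C(M/k)^{1/5}. \tag{9}$$

Here $C$ depends only on $K$ and $J$.

*Proof:* See Appendix III. ∎

Up to an additive error $\varepsilon$, the search for the best $M$ features is thus reduced from dimension $N$ to dimension $O(M/\varepsilon^6)$.

#### C.3 Exact domination

When the classes are far apart, the mutual information saturates, and error exponents are a more useful measure. For $0<\alpha<1$, let $B_\alpha(P,Q)=-\log\int(dP)^\alpha(dQ)^{1-\alpha}$ be the Chernoff distance, and define $B_\alpha(y)$ accordingly. Call a density $e^{-V}$ on $\mathbb R$ *$\kappa$-conditioned* if $V$ is twice continuously differentiable and $1\le V''\le\kappa$.

*Theorem 3:* (a) Let $P=\bigotimes p_i$ have $\kappa$-conditioned factors. Let $R=\bigotimes r_i$ have positive continuous factors with $D(r_i\|p_i)<\infty$, and the same mean as $P$. Let $\theta_i$ be the diagonal entries of the orthogonal projection onto the row space of $W$. Then

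$$D(WR\,\|\,WP)\le\sum_i\min\{1,\kappa\theta_i\}\,D(r_i\|p_i). \tag{10}$$

(b) In model (1), suppose that the sources can be scaled so that all $p_i$ and $q_i$ are $\kappa$-conditioned. For each $M$ and $\alpha$ there are a set $S$ of at most $\lceil\kappa M\rceil$ indices and a vector $\lambda$ such that

$$B_\alpha(s_S,\lambda^Ts)\ge B_\alpha(Wx)\quad\text{for all }W\in\mathbb R^{M\times N}. \tag{11}$$

The same holds for the Kullback–Leibler divergence, with its own $S$ and $\lambda$.

*Proof:* See Appendix IV. ∎

The proof constructs $S$ and $\lambda$ by univariate calculations and sorting. For $\kappa=1$, (10) is the inequality of Zamir and Feder [9]. The super-Gaussian density of [1], proportional to $e^{-t^2/2}\operatorname{sech}^2t$, has $\kappa=3$.

### D. Properties of the optimum

Theorem 1 gives the optimal information in closed form, up to a constant factor.

*Corollary 1:* Under the assumptions of Theorem 1, with equal priors and $M\le N$, put

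$$\Gamma_M=\min\{1,\ \Delta^2+h_1^2+\dots+h_M^2\}.$$

Then $\Gamma_M/C\le I_M^*\le C\,\Gamma_M$. The lower bound is achieved either by $\ell$ alone or by $(s_1,\dots,s_M)$.

The method also extends to several classes, a case left for future work in [1].

*Corollary 2:* Suppose that there are $N_c$ classes, and that in each of them the coordinates of $s=A^{-1}x$ are independent and $K$-regular. Let $f$ collect the features (6) for all pairs of classes, so that it has at most $\binom{N_c}2(k+1)$ entries. Then every $W\in\mathbb R^{M\times N}$ satisfies

$$I(Wx;c\mid f)\le C'\,\frac Mk\,I(f;c),$$

where $C'$ depends only on $K$, $N_c$ and the priors.

*Proof:* See Appendix V for both corollaries. ∎

The error bound tolerates an inexact model. If the true law of $(c,x)$ is within total variation $t$ of a law that satisfies the assumptions of Theorem 1, then the features of that law satisfy (8) with an additional term $2t$. This is because the error of every classifier changes by at most $t$.

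## IV. Examples

The priors are equal throughout this section.

### A. Uniform sources

In model (2), let $A$ be the identity and let $e$ be uniform on $[-1,1]^N$. Fix a large $\beta$, and let $N$ be much larger.

First take $b_i=\beta/N$ for all $i$. Then $P_E(x)=\frac12(1-\beta/N)^N\le e^{-\beta}/2$, so the label is almost determined by $x$. However, $h_i^2=\beta/N$ and $\Delta^2=12\beta^2/N$. By Corollary 1, $I_M^*$ is of order $\min\{1,\beta(\beta+M)/N\}$. Every single feature, including Fisher's, is therefore almost useless.

Yet the $N-1$ directions orthogonal to $b$ are jointly independent of $c$. Thus the condition stated after Eq. (15) of [1], that the discarded features be independent of the label, does not by itself prevent a loss of information.

Now take $b_i=\beta/\sqrt N$. Chebyshev's inequality gives $P_E(\ell)\le1/(3\beta^2)$, while by (4) any $k$ components carry information at most $k\beta/\sqrt N$. Hence neither part of (6) can be omitted.

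### B. The rate $M/k$

Let $N=2k$, $p_i=N(0,1)$ and $q_i=N(0,1+k^{-1/2})$, so that $\ell=0$. The function $G(n)=I(s_1,\dots,s_n;c)$ is concave, because the sources are conditionally independent and identically distributed.

For $j=1,2$, the log-likelihood ratio of $jk$ sources converges in law to $N(\pm j/4,\,j/2)$ as $k\to\infty$. Hence $G(k)$ and $G(2k)$ have distinct positive limits. For $M\le k$,

$$I(s_{k+1},\dots,s_{k+M};c\mid f_k)=G(k+M)-G(k)\ge\frac Mk\,[G(2k)-G(k)].$$

The order $M/k$ in (7) is therefore optimal.

### C. Heavy tails

Condition (3) forces exponential tails, and it cannot be replaced by finiteness of all moments. Let $p$ be a symmetric density with finite variance and unbounded support. Suppose that for each $n$, independent samples from $p$ satisfy

$$\Pr(|s_1|+\dots+|s_n|>t)\sim n\omega\quad(t\to\infty),\qquad\text{where }\omega=\Pr(|s_1|>t). \tag{12}$$

This is the subexponential property of heavy-tailed laws. It holds for Student densities and for densities proportional to $e^{-|t|^\gamma}$ with $0<\gamma<1$ [16].

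Let $p_i=p$, and let $q_i$ be $p$ conditioned on $[-t,t]$. Put $M=\lceil1/(\omega\sqrt n)\rceil$ and $N=nM$. As features take the sums over $M$ disjoint blocks of $n$ sources. Fix $n$ and let $t\to\infty$.

Under $P$, a block sum exceeds $t$ in absolute value with probability at least $\frac12[1-(1-\omega)^n]$, by Lévy's inequality for symmetric variables. Under $Q$ this probability is $o(\omega)$, because (12) implies $\Pr(\sum|s_i|>t,\ \max|s_i|\le t)=o(\omega)$. Testing whether some block sum exceeds $t$ in absolute value therefore has error at most $e^{-\sqrt n/2}+o(1)$.

On the other hand, $\ell=0$ and $d_{TV}(p_i,q_i)=\omega$. For any fixed $L$ and all $k\le LM$, this gives $P_E(f_k)\ge\frac12-L/\sqrt n-o(1)$. With $n$ large, $M$ linear features classify almost perfectly, while $LM$ components and Fisher's discriminant do little better than guessing.

## V. Conclusions

For regular sources that are independent within each class, a few independent components and Fisher's discriminant compete with the best linear features, uniformly in the input dimension. For the model of Kwak and Choi with bounded Fisher information, their span contains a nearly optimal set of exactly $M$ features.

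We have assumed that the unmixing matrix and the source densities are known. We have not analyzed their estimation from samples, or the global convergence of any ICA learning rule. We do not claim that the exponents in (8) and (9) are optimal. The comparison with features that are chosen adaptively, as in an oblique decision tree, also remains open.

## Appendix

### I. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* On the probability simplex, consider

$$\Psi(a)=2\sum_{u<v}\sqrt{a_ua_v}+\sum_ua_u\log a_u.$$

At an interior point, its second derivative in a direction $z$ with $\sum z_u=0$ is

$$\sum_{u<v}\Big(a_ua_v-\tfrac12\sqrt{a_ua_v}\Big)\Big(\frac{z_u}{a_u}-\frac{z_v}{a_v}\Big)^2.$$

This is nonpositive because $\sqrt{a_ua_v}\le1/2$. So $\Psi$ is concave. Its expectation at the posterior given $y$ is $2\sum_{u<v}\sqrt{\pi_u\pi_v}\,\rho_{uv}(y)-H(c\mid y)$. By Jensen's inequality, this does not increase when $y'$ is also observed, which is (4).

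For the second claim, let $P_u$ be the law of $y$ in class $u$, and let $\bar P$ be its unconditional law. Then

$$I(y;c)=\sum_w\pi_wD(P_w\|\bar P)\ge2\pi_uh^2(P_u,\bar P)+2\pi_vh^2(P_v,\bar P)\ge2\pi_u\pi_vh^2(P_u,P_v),$$

by the Cauchy–Schwarz and triangle inequalities. ∎

*Proof of Lemma 2.* We change half of the sources at a time, and hide the change in small shifts of the other half. Splitting off a smooth part of a density is a standard device; see [17]. The sampling argument in Step 3 is that of [18].

Let $\Omega$ be a uniformly random subset of $\{1,\dots,n\}$. Let $R_\Omega$ be the product law with factors $q_i$ on $\Omega$ and $p_i$ elsewhere.

**(Step 1) Smooth sources.** Put $\psi(t)=(3/a)(1-2|t|/a)_+^2$ and $\epsilon=a^2/3$. Note that $a\le1$. Each $p_i$ is a mixture of a translate of $\psi$, with weight $\epsilon$, and another density. Since $\int((\sqrt\psi)')^2=12/a^2$,

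$$h^2(\psi,\psi(\cdot-t))\le6t^2/a^2. \tag{13}$$

Generate the sources outside $\Omega$ from these mixtures. Let $B$ be the set of those drawn from the translate of $\psi$. Given $\Omega$, the law of $B$ is the same under $P$ and $R_\Omega$.

**(Step 2) Hiding the change.** Fix $\Omega$ and $B$, and let $w_j$ be the $j$th column of $W$. For $j\in\Omega$, let $v_j$ be the shortest solution of $W_Bv_j=w_j$, and put $b_j=|v_j|^2$. If there is no solution, put $b_j=\infty$. Let $G=\{j\in\Omega:b_j\le1\}$, and let $V$ have the columns $v_j$, $j\in G$.

The vector $Ws$ is a function of three independent vectors: $s_{\Omega\setminus G}$, the vector $s_B+Vs_G$, and the sources outside $\Omega\cup B$. The third has the same law under $P$ and $R_\Omega$. The first contributes at most $|\Omega\setminus G|\,d^2$ to the squared Hellinger distance.

For the second, take independent optimal couplings $(X_j,Y_j)$ of $p_j$ and $q_j$, $j\in G$. By joint convexity, subadditivity and (13), its contribution is at most

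$$\frac6{a^2}E|V(Y-X)|^2=\frac6{a^2}\Big[\sum_{j\in G}b_j\operatorname{Var}(Y_j-X_j)+\Big|\sum_{j\in G}m_jv_j\Big|^2\Big]\le\frac6{a^2}(d^2+|m|^2)\sum_{j\in G}b_j.$$

Averaging over $B$ and using joint convexity again, we get

$$h^2(WP,WR_\Omega)\le\frac6{a^2}(d^2+|m|^2)\;E_B\sum_{j\in\Omega}\min\{1,b_j\}. \tag{14}$$

**(Step 3) Counting dimensions.** For every $j$, let $\tau_j$ be the diagonal entry at $j$ of the orthogonal projection onto the row space of $W_{B\cup\{j\}}$. Then $\sum_{j\in B}\tau_j=\operatorname{rank}W_B\le M$.

The number $1-\tau_j$ is the maximum of $z_j^2$ over vectors $z$ of norm at most one in the kernel of $W_{B\cup\{j\}}$. For $j\in\Omega$ this maximum is $1/(1+b_j)$. Hence $\min\{1,b_j\}\le2\tau_j$.

Independently of the other indices, $j$ lies in $\Omega$ with probability $1/2$ and in $B$ with probability $\epsilon/2$. Since $\tau_j$ depends only on $B\setminus\{j\}$,

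$$E\sum_{j\in\Omega}\tau_j=\frac1\epsilon\,E\sum_{j\in B}\tau_j\le\frac{3M}{a^2}.$$

With (14), this gives $E\,h^2(WP,WR_\Omega)\le36a^{-4}M(d^2+|m|^2)$. Exchanging $P$ with $Q$, and $\Omega$ with its complement, gives the same bound for $E\,h^2(WQ,WR_\Omega)$. The triangle inequality now yields (5). ∎

### II. Proof of Theorem 1

For $L\ge1$, let $\mathcal R(L)$ be the set of densities with $\min\{F,1-F\}\le Lp$ almost everywhere. We use two published facts.

- A density in $\mathcal R(L)$ satisfies the Poincaré inequality $\operatorname{Var}g\le C_PE(g')^2$ with $C_P=4L^2$. This is Cheeger's bound; see [19].
- If $r$ has Poincaré constant $C_P$, then $d_W^2(p,r)\le2C_P\int(p-r)^2/r$ for every density $p$ that vanishes where $r$ does. This is [21, Thm. 1.1], which sharpens [20]. The smoothness assumed in [21] is removed by convolving both laws with $N(0,t)$ and letting $t\to0$. Convolution adds at most $t$ to $C_P$ and does not increase the integral.

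For a density $p$, write $\Lambda(\theta)=\log\int e^{\theta t}p(t)\,dt$ and $p^{[\theta]}(t)=e^{\theta t-\Lambda(\theta)}p(t)$.

*Lemma 3:* Let $p,q\in\mathcal R(L)$, and let $p$ have mean $\nu$ and variance $\sigma^2$. The following hold with constants that depend only on $L$.

(a) If $\sigma^2\ge1/4$, then $p\ge a$ almost everywhere on an interval of length $a=a(L)>0$.

(b) If $h(p,q)\le1/6$, then $d_W(p,q)\le16L\,h(p,q)$. The means and the standard deviations of $p$ and $q$ differ by at most the same amount.

(c) If $|\theta|\le1/(2L)$, then $p^{[\theta]}\in\mathcal R(2L)$. Its mean is $\nu+\sigma^2\theta+O(\theta^2)$ and its variance is $\sigma^2+O(|\theta|)$. Moreover, $\Lambda(\theta)=\nu\theta+\sigma^2\theta^2/2+O(|\theta|^3)$ and $h(p,p^{[\theta]})=O(|\theta|)$.

*Proof.* Let $t_0$ be a median of $p$. For $t\ge t_0$ and $u\ge0$, integrating the inequality $1-F\le Lp$ gives

$$1-F(t+u)\le(1-F(t))\,e^{-u/L}. \tag{15}$$

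The left tail obeys the symmetric bound. In particular, $\Pr(|s-t_0|>u)\le e^{-u/L}$ when $s\sim p$.

(a) We have $E(s-t_0)^2\ge1/4$ and $E(s-t_0)^4\le24L^4$. The Paley–Zygmund inequality gives $\Pr(|s-t_0|\ge1/4)\ge2\beta$ for some $\beta=\beta(L)\in(0,1/4]$. Thus $\min\{F,1-F\}\ge\beta$ on $[t_0,t_0+1/4]$ or on $[t_0-1/4,t_0]$. Take $a=\beta/L$.

(b) Let $G$ be the distribution function of $q$, and put $r=(p+q)/2$. We have $|F-G|\le\sqrt2/6<1/4$. Where $(F+G)/2\le1/2$, both $F$ and $G$ are at most $5/8$, so $F\le2Lp$ and $G\le2Lq$. The other side is symmetric. Hence $r\in\mathcal R(2L)$, and its Poincaré constant is at most $16L^2$. Also

$$\int\frac{(p-r)^2}r=\int\frac{(p-q)^2}{2(p+q)}\le2h^2(p,q).$$

Therefore $d_W(p,r)\le8Lh(p,q)$, and likewise for $q$. Differences of means and of standard deviations are always bounded by $d_W$.

(c) For almost every $t\ge t_0$, (15) gives

$$\int_t^\infty e^{\theta(u-t)}p(u)\,du\le\frac{1-F(t)}{1-|\theta|L}\le2Lp(t).$$

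With the symmetric bound for $t\le t_0$, this shows that $p^{[\theta]}\in\mathcal R(2L)$. Its second and third central moments, which are $\Lambda''(\theta)$ and $\Lambda'''(\theta)$, are therefore bounded. Taylor's theorem gives the three expansions. Finally, $\rho(p,p^{[\theta]})=e^{\Lambda(\theta/2)-\Lambda(\theta)/2}=e^{-O(\theta^2)}$. ∎

Translate and scale each source so that its class means are $-\delta_i/2$ and $\delta_i/2$, and its class variances satisfy $\sigma_{i-}^2+\sigma_{i+}^2=2$. Then $p_i,q_i\in\mathcal R(\sqrt2K)$ and $\Delta=|\delta|$. Up to an additive constant, $\ell=\delta^Ts$. We absorb $A$ and the scaling into $W$, and write the competing features as $Ws$.

*Lemma 4:* Let $S$ be any set of indices, let $T$ be its complement, and put $\eta=\max_{j\in T}h_j$, with $\eta=0$ if $T$ is empty. If $W$ has rank at most $M$, where $M\ge1$, then

$$\rho(s_S,\ell)-\rho(s_S,\ell,Ws)\le CM\eta^2\rho(s_S).$$

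*Proof.* The left side is at most $\rho(s_S)$. We may therefore assume that $\eta\le\eta_0$, where $\eta_0=\eta_0(K)$ is as small as needed. Put $\ell_T=\delta_T^Ts_T$ and $y=(\ell_T,W_Ts_T)$. By conditional independence, the left side equals

$$\rho(s_S)\,[\rho(\ell_T)-\rho(y)].$$

For $j\in T$, Lemma 3(b) gives $|\delta_j|\le C\eta$ and $|\sigma_{j\pm}^2-1|\le C\eta$. Tilt the two classes toward each other by setting

$$\tilde p_j=p_j^{[\delta_j/2]},\qquad\tilde q_j=q_j^{[-\delta_j/2]}.$$

By Lemma 3(c), the mean of $\tilde p_j$ is $(\sigma_{j-}^2-1)\delta_j/2+O(\delta_j^2)=O(\eta|\delta_j|)$. The same bound holds for $\tilde q_j$. Both variances are at least $1/4$, and $h(\tilde p_j,\tilde q_j)\le C\eta\le1/6$.

By Lemma 3(a) and (b), the tilted product laws satisfy the hypotheses of Lemma 2 with $d=C\eta$ and $|m|\le C\eta|\delta_T|$. The linear map defining $y$ has rank at most $M+1$. Writing $\tilde\rho$ for the coefficient under the tilted laws, we obtain

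$$1-\tilde\rho(y)\le CM\eta^2(1+|\delta_T|^2). \tag{16}$$

The tilts multiply the two laws of $s_T$ by $e^{\ell_T/2}$ and $e^{-\ell_T/2}$, up to normalization. These factors cancel in the Bhattacharyya coefficient of any statistic that determines $\ell_T$. For such a statistic,

$$\rho=Z\tilde\rho,\qquad Z=\big(E_Pe^{\ell_T/2}\,E_Qe^{-\ell_T/2}\big)^{1/2}.$$

Lemma 3(c) gives

$$\log Z=\sum_{j\in T}\Big[-\frac{\delta_j^2}4+\frac{(\sigma_{j-}^2+\sigma_{j+}^2)\delta_j^2}{16}+O(|\delta_j|^3)\Big]\le-\frac{|\delta_T|^2}{10}.$$

Together with (16), this yields

$$\rho(\ell_T)-\rho(y)\le Z\,[1-\tilde\rho(y)]\le CM\eta^2(1+|\delta_T|^2)\,e^{-|\delta_T|^2/10}\le CM\eta^2.\qquad∎$$

We can now prove the theorem. Suppose that $S$ contains the indices of the $k$ largest $h_i$. Since $\rho(s_S)=\prod_{i\in S}(1-h_i^2)$,

$$k\eta^2\le\sum_{i\in S}h_i^2\le\log\frac1{\rho(s_S)}.$$

Because $t\log(1/t)\le1-t$ on $[0,1]$, Lemma 4 gives

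$$\rho(s_S,\ell)-\rho(s_S,\ell,Ws)\le C\,\frac Mk\,h^2(s_S). \tag{17}$$

Take $S=\{1,\dots,k\}$. By (4) and (17),

$$I(Ws;c\mid f_k)\le C\sqrt{\pi_-\pi_+}\,\frac Mk\,h^2(f_k). \tag{18}$$

The second part of Lemma 1 turns this into (7). The statement about $I_M^*$ follows from $I(Ws;c)\le I(f_k;c)+I(Ws;c\mid f_k)$.

Finally, Pinsker's and Jensen's inequalities give

$$P_E(f_k)-P_E(f_k,Ws)\le E\big|\Pr(c=1\mid f_k,Ws)-\Pr(c=1\mid f_k)\big|\le\sqrt{I(Ws;c\mid f_k)/2}.$$

The right side of (18) is at most $CM/k$, and $P_E(f_k,Ws)\le P_E(Ws)$. This proves (8). ∎

### III. Proof of Theorem 2

Constants may now depend on $K$ and $J$. With the normalization of Appendix II, $s=e+\delta c/2$, where the $e_j$ are centered and have unit variance. Let $g_j$ be their densities. Since $\int((\sqrt{g_j})')^2\le J/4$,

$$h^2(g_j,g_j(\cdot-t))\le Jt^2/8. \tag{19}$$

*Lemma 5:* Let $\lambda$ be a unit vector, and let $V$ be a matrix with $M$ rows and $V\lambda=0$. Put $z=\lambda^Te$, $r=Ve$ and $\gamma=\max_j|\lambda_j|$. Then the law of $(z,r)$ is within total variation $C\gamma\sqrt M$ of the product of the laws of $z$ and $r$.

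*Proof.* For small $t>0$, compare the product of the shifted densities $g_j(\cdot-t\lambda_j)$ with the product of the tilted densities $g_j^{[t\lambda_j]}$. By (19) and Lemma 3, the hypotheses of Lemma 2 hold with $d=Ct\gamma$ and $|m|\le Ct^2$. The shift adds $t$ to $z$ and leaves $r$ unchanged. Hence, for bounded measurable $\varphi$,

$$\Big|E\varphi(z+t,r)-\frac{E[e^{tz}\varphi(z,r)]}{Ee^{tz}}\Big|\le C\|\varphi\|_\infty\sqrt M\,(t\gamma+t^2).$$

Suppose that $\partial_z\varphi$ exists and is bounded. Dividing by $t$ and letting $t\to0$ gives

$$\big|E[\partial_z\varphi(z,r)-z\varphi(z,r)]\big|\le C\|\varphi\|_\infty\,\gamma\sqrt M. \tag{20}$$

Let $u(z,r)$ be continuous with values in $[0,1]$, and let $\bar u(r)$ be its average over a standard normal $z$. The function

$$\varphi(z,r)=e^{z^2/2}\int_{-\infty}^z[u(y,r)-\bar u(r)]\,e^{-y^2/2}\,dy$$

solves Stein's equation $\partial_z\varphi-z\varphi=u-\bar u$, and satisfies $|\varphi|\le2$ and $|\partial_z\varphi|\le2$ [22, Lemma 2.4]. By (20), the law of $(z,r)$ is within total variation $C\gamma\sqrt M$ of the product of $N(0,1)$ and the law of $r$. The law of $z$ is then within the same distance of $N(0,1)$, and the triangle inequality finishes the proof. ∎

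Put $\tau=(M/k)^{1/5}$. We may assume that $k<N$ and that $\tau$ is below a small constant, since (9) is otherwise trivial. Let $S=\{1,\dots,k\}$, and let $T$ be its complement.

**(Case 1)** $\Delta^2\ge1/\tau$. Take $Uf_k=(\ell,0,\dots,0)$. In the two classes, $\ell$ has mean $\pm\Delta^2/2$ and variance $\Delta^2$. Chebyshev's inequality gives $P_E(\ell)\le4\tau$, and Fano's inequality gives $H(c\mid\ell)\le C\tau\log(1/\tau)$.

**(Case 2)** $|\delta_T|\le\tau$. Take $Uf_k=W_Ss_S$ and $r=W_Ts_T$. By (19), the two class-conditional laws of $s_T$ are within total variation $C\tau$.

**(Case 3)** $\Delta^2<1/\tau$ and $|\delta_T|>\tau$. By (19),

$$Mh_{k+1}^2\le\frac Mk\sum_ih_i^2\le\frac Mk\,\frac{J\Delta^2}8\le\frac{J\tau^4}8.$$

Lemma 3(b) then gives $\sqrt M\max_{j\in T}|\delta_j|\le C\tau^2$. Put $\lambda=\delta_T/|\delta_T|$, so that $\sqrt M\max_j|\lambda_j|\le C\tau$. Take

$$Uf_k=W_Ss_S+W_T\lambda\,(\lambda^Ts_T),\qquad r=W_T(I-\lambda\lambda^T)s_T=W_T(I-\lambda\lambda^T)e_T.$$

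This choice is allowed because $\lambda^Ts_T=(\ell-\delta_S^Ts_S)/|\delta_T|$. The pair $(c,Uf_k)$ is a function of $(c,e_S,z)$, where $z=\lambda^Te_T$. The pair $(c,e_S)$ is independent of $(z,r)$, and Lemma 5 applies to $(z,r)$.

In Cases 2 and 3 we have $Ws=Uf_k+r$. In both, the law of $(c,Uf_k,r)$ is within total variation $C\tau$ of the law of $(c,Uf_k,r')$, where $r'$ is an independent copy of $r$. Adding the independent noise $r'$ to $Uf_k$ cannot reduce the Bayes error or the conditional entropy of $c$.

A change of at most $t<1$ in total variation changes the Bayes error by at most $t$. It changes the conditional entropy by at most $t\log(2/t)-\log(1-t)$. To see this, mix the posterior of one law with the uniform distribution, with weights $1-t$ and $t$, and use it as a predictor under the other law. Mixing raises the logarithmic loss by at most $-\log(1-t)$ and bounds it by $\log(2/t)$.

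In every case, the loss is at most $C\tau$ in Bayes error and at most $C\tau\log(1/\tau)\le C\tau^{5/6}$ in information. This is (9). ∎

### IV. Proof of Theorem 3

Let $\Pi$ be the orthogonal projection onto the row space of $W$, with diagonal entries $\theta_i$. Put $\omega_i=\min\{1,\kappa\theta_i\}$. In part (b), $A$ and the scaling are absorbed into $W$. Observing $Ws$ is equivalent to observing $\Pi s$.

*Lemma 6:* Let $P$ and $R$ be as in Theorem 3(a), except that their means may differ, and let $X\sim R$. There are a vector $a$ and a random vector $Z$ such that

$$\Pi Z=\Pi(X-a),\qquad D(Z\|P)\le\sum_i\omega_iD(r_i\|p_i).$$

For fixed $R$, $\Pi$ and $\kappa$, the vectors $a$ and $EZ$ depend on $P$ only through its mean. If the means of $P$ and $R$ agree, then $a=0$ and $EZ=EX$.

*Proof.* Write $p_i=e^{-V_i}$. Since $D(r_i\|p_i)<\infty$, each $X_i$ has a finite second moment and a finite differential entropy $H(X_i)$.

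If $\kappa\theta_i<1$, let $T_i$ be the increasing map that carries $r_i$ to $p_i$. Otherwise let $T_i$ be the identity. Each $T_i$ is continuously differentiable with positive derivative. Put

$$Y_i=T_i(X_i),\qquad\zeta=X-Y,\qquad a_i=\sum_{j\ne i}\Pi_{ij}E\zeta_j,\qquad Z=\Pi X+(I-\Pi)Y-a.$$

All claims except the divergence bound are immediate.

We first bound the entropy of $Z$, following the transport proof of the Zamir–Feder inequality in [23]. The map $X\mapsto Z$ is injective. Indeed, two points $x,x'$ with the same image satisfy $\Pi(x-x')=0$ and $(I-\Pi)(T(x)-T(x'))=0$. Then $\langle x-x',T(x)-T(x')\rangle=0$, and so $x=x'$.

The Jacobian determinant of this map is $\det(O^T\operatorname{diag}(T_i')\,O)$, where the columns of $O$ are an orthonormal basis of $\ker\Pi$. By the Cauchy–Binet formula it equals $\sum_F(\det O_F)^2\prod_{i\in F}T_i'$, where $F$ ranges over the sets of $\dim\ker\Pi$ rows. The weights $(\det O_F)^2$ sum to one, and those with $i\in F$ sum to $(OO^T)_{ii}=1-\theta_i$. Concavity of the logarithm and the identity $E\log T_i'(X_i)=H(Y_i)-H(X_i)$ give

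$$H(Z)\ge\sum_i\big[\theta_iH(X_i)+(1-\theta_i)H(Y_i)\big]. \tag{21}$$

Next, $Z_i=\theta_iX_i+(1-\theta_i)Y_i+\xi_i$, where $\xi_i=\sum_{j\ne i}\Pi_{ij}(\zeta_j-E\zeta_j)$ is centered and independent of $X_i$. Using first $V_i''\le\kappa$ and then $V_i''\ge1$, we get

$$EV_i(Z_i)\le\theta_iEV_i(X_i)+(1-\theta_i)EV_i(Y_i)-\tfrac12\theta_i(1-\theta_i)E\zeta_i^2+\tfrac\kappa2E\xi_i^2. \tag{22}$$

Since $\Pi^2=\Pi$, we have $\sum_iE\xi_i^2=\sum_j\theta_j(1-\theta_j)\operatorname{Var}\zeta_j$. Summing (22) and subtracting (21) gives

$$D(Z\|P)\le\sum_i\Big[\theta_iD(X_i\|p_i)+(1-\theta_i)D(Y_i\|p_i)+\frac{\kappa-1}2\theta_i(1-\theta_i)E\zeta_i^2\Big].$$

If $\kappa\theta_i\ge1$, then $Y_i=X_i$, and the $i$th term equals $D(r_i\|p_i)$. Otherwise $Y_i\sim p_i$. Talagrand's inequality for $V_i''\ge1$ [24] then gives $E\zeta_i^2=d_W^2(r_i,p_i)\le2D(r_i\|p_i)$, so the $i$th term is at most $\kappa\theta_iD(r_i\|p_i)$. ∎

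Part (a) follows from Lemma 6 and the data processing inequality.

For part (b), note that tilting leaves $V''$ unchanged. The derivative of the mean of a tilt is its variance, which is at least $1/\kappa$ by the Cramér–Rao inequality. Hence there is a unique $\lambda_i$ for which

$$\tilde p_i=p_i^{[(1-\alpha)\lambda_i]}\qquad\text{and}\qquad\tilde q_i=q_i^{[-\alpha\lambda_i]}$$

have the same mean. Let $\tilde P$ and $\tilde Q$ be the corresponding products. Put $\beta_i=B_\alpha(\tilde p_i,\tilde q_i)\ge0$ and

$$g=-\alpha\log E_Pe^{(1-\alpha)\lambda^Ts}-(1-\alpha)\log E_Qe^{-\alpha\lambda^Ts}.$$

Let $S$ index the $\min\{N,\lceil\kappa M\rceil\}$ largest $\beta_i$. For a statistic that determines $\lambda^Ts$, the tilting factors cancel. Its Chernoff distance is therefore $g$ plus its Chernoff distance under $\tilde P,\tilde Q$. By data processing,

$$B_\alpha(s_S,\lambda^Ts)\ge g+\sum_{i\in S}\beta_i. \tag{23}$$

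Take $r_i$ proportional to $\tilde p_i^{\,\alpha}\tilde q_i^{\,1-\alpha}$, so that $\alpha D(r_i\|\tilde p_i)+(1-\alpha)D(r_i\|\tilde q_i)=\beta_i$. Apply Lemma 6 with this $R$, once to $\tilde P$ and once to $\tilde Q$. The resulting vectors $Z$ and $Z'$ have equal means, and $\Pi Z$ and $\Pi Z'$ have a common law $\nu$. Jensen's inequality and data processing give

$$\begin{aligned}B_\alpha(\Pi P,\Pi Q)&\le\alpha D(\nu\|\Pi P)+(1-\alpha)D(\nu\|\Pi Q)\\&\le\alpha D(Z\|P)+(1-\alpha)D(Z'\|Q)\\&=g+\alpha D(Z\|\tilde P)+(1-\alpha)D(Z'\|\tilde Q)\\&\le g+\sum_i\omega_i\beta_i.\end{aligned}$$

In the equality, the term $\alpha(1-\alpha)\lambda^T(EZ-EZ')$ vanishes. Since $0\le\omega_i\le1$ and $\sum\omega_i\le\kappa M$, the last sum is at most $\sum_{i\in S}\beta_i$. Comparison with (23) proves (11).

For the Kullback–Leibler divergence, choose $\lambda_i$ so that $\tilde p_i=p_i^{[\lambda_i]}$ has the mean of $q_i$. Put $g=D(\tilde P\|P)$ and $\beta_i=D(q_i\|\tilde p_i)$, and choose $S$ as before. The function $\log(d\tilde P/dP)$ is affine in $\lambda^Ts$, so it has expectation $g$ under every law with the mean of $Q$. The divergence of $Q$ from $P$ observed through $(s_S,\lambda^Ts)$ is thus at least $g+\sum_{i\in S}\beta_i$. Lemma 6, applied to $\tilde P$ with $R=Q$, gives

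$$D(WQ\|WP)\le D(Z\|P)=g+D(Z\|\tilde P)\le g+\sum_{i\in S}\beta_i.\qquad∎$$

### V. Proofs of the Corollaries

*Proof of Corollary 1.* For equal priors, Lemma 1 gives $h^2(y)/2\le I(y;c)\le h^2(y)$. Use the normalization of Appendix II, with $k=M$ and $T=\{M+1,\dots,N\}$. Put $h_{N+1}=0$. Theorem 1 gives

$$I_M^*\le Ch^2(f_M)\le C\Big[\sum_{i\le M}h_i^2+h^2(\ell_T)\Big].$$

Let $\eta_0$ be as in the proof of Lemma 4. If $h_{M+1}>\eta_0$, then $\Gamma_M\ge\eta_0^2$, and the upper bound follows from $I_M^*\le\log2$. Otherwise Lemmas 2 and 3, applied to the sources in $T$ and a matrix of rank at most one, give $h^2(\ell_T)\le C(h_{M+1}^2+\Delta^2)$. Since $h_{M+1}\le h_1$ and $I_M^*\le\log2$, the upper bound follows again.

For the lower bound, $h^2(s_1,\dots,s_M)\ge1-\exp(-\sum_{i\le M}h_i^2)$. The Cauchy–Schwarz inequality also gives

$$\Delta^4=(E_Q\ell-E_P\ell)^2\le4h^2(\ell)\,(E_P\ell^2+E_Q\ell^2)=4h^2(\ell)\,(2\Delta^2+\Delta^4/2).$$

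Hence $h^2(\ell)\ge\Delta^2/(8+2\Delta^2)$. One of these two bounds is at least a constant multiple of $\Gamma_M$. ∎

*Proof of Corollary 2.* Let $S$ be the set of all selected sources, and fix a pair of classes $u<v$. Then $S$ contains the $k$ leading sources for this pair. Apply (17) to the pair, after appending the discriminants of the other pairs to the rows of $W$. Since $f$ contains $s_S$ and the discriminant of the pair,

$$\rho_{uv}(f)-\rho_{uv}(f,Wx)\le C\,\frac{M+\binom{N_c}2}k\,h_{uv}^2(f).$$

Insert this bound in (4), and use $h_{uv}^2(f)\le I(f;c)/(2\pi_u\pi_v)$ from Lemma 1. ∎
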